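\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\A}{\boldsymbol{A}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{que}{Question}
\numberwithin{equation}{section}

\title{Which path lengths decide the uniform exponential stability\\ of matrix-valued Markovian chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bxi$ be a Markovian chain with values in a bounded countable set of real $d$-by-$d$ matrices, $d\ge2$. Assume that its initial law has full support, and that its transition sign matrix is independent of time and has finitely many distinct rows. For finitely many states, Dai, Huang and Huang proved that $\bxi$ is uniformly exponentially stable if the spectral radii along closed paths of all large lengths stay below a constant $\gamma<1$. We determine exactly the sets $R$ of lengths to which this test can be restricted. For the class of finite-state chains, the condition is that $R$ contain a multiple of every positive integer. For the whole class above, it is that for every $q$, the multiples of $q$ in $R$ form a set of recurrence for all rotations of the torus of dimension $\lfloor d/2\rfloor-1$. For instance, the lengths $n!$ decide stability when there are finitely many states or when $d\le3$, but fail to do so for an i.i.d.\ sequence of positive $4$-by-$4$ matrices.
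\end{abstract}

\section{Introduction}\label{sec1}
Let $\bS=\{S_i\}_{i\in I}$ be a bounded, finite or countable subset of $\RR^{d\times d}$, where $d\ge2$. Let $\bxi=\{\xi_n\}_{n\ge0}$ be a possibly nonhomogeneous Markovian chain with state space $\bS$ and transition probabilities $p_{ij}(n)$. Throughout, a \textit{chain in dimension $d$} is such a process with the following properties:
\begin{enumerate}
\item[(H1)] $\mathbb{P}(\xi_0=S_i)>0$ for each $i\in I$;
\item[(H2)] the transition sign matrix $\mathbb{S}=(s_{ij})=(\operatorname{sign}p_{ij}(n))$ does not depend on $n$;
\item[(H3)] $\mathbb{S}$ has only finitely many distinct rows.
\end{enumerate}
For finite $I$, condition (H3) is automatic and we are in the setting of Dai, Huang and Huang~\cite{DHH}. An i.i.d.\ sequence whose law charges every point of $\bS$ has all three properties; we call it an \textit{independent chain}.

The chain is \textit{uniformly exponentially stable} if there are $C>0$ and $0<\lambda<1$ such that, almost surely, $\|\xi_0\dotsm\xi_{n-1}\|\le C\lambda^n$ for all $n\ge1$. Our aim is to find out which periods must be inspected in order to recognize this property from periodic paths.

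\medskip
\textbf{Notations}: We write $\NN=\{1,2,\dotsc\}$, $\rho$ for the spectral radius, and $\|\cdot\|_2$ for the Euclidean norm and its operator norm. For $\alpha\in\RR^k$, let $|\alpha|_{\TT}$ be the distance from $\alpha$ to $\ZZ^k$ in the maximum norm.

A word $(i_0,\dotsc,i_{n-1})$ is \textit{admissible} if $s_{i_0i_1}\dotsm s_{i_{n-2}i_{n-1}}=1$. By (H1) and (H2), these are the words which $\bxi$ follows with positive probability. An admissible word is \textit{closed} if also $s_{i_{n-1}i_0}=1$. Put
\begin{equation*}
r_n(\bxi)=\sup\{\rho(S_{i_0}\dotsm S_{i_{n-1}})\colon (i_0,\dotsc,i_{n-1})\text{ is closed}\},
\end{equation*}
with $\sup\varnothing=0$. For a nonempty bounded set $\A$ of square matrices, let $\A^n$ be the set of products of $n$ of its members, and put
\begin{equation*}
r_n(\A)=\sup_{A\in\A^n}\rho(A),\qquad \hat\rho(\A)=\lim_{n\to\infty}\sup_{A\in\A^n}\|A\|^{1/n}.
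\end{equation*}
The second quantity is the joint spectral radius, and $r_n(\A)\le\hat\rho(\A)^n$. Let $N(\A,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $\A$. We call $\A$ \textit{thin} if
\begin{equation*}
\liminf_{\varepsilon\to0}\frac{\log N(\A,\varepsilon)}{\log\log(1/\varepsilon)}=0.
\end{equation*}
Finite sets are thin. Thinness does not depend on the norm, and it passes to closures and to Lipschitz images.

\subsection{Motivations}\label{sec1.1}
A closed word can be repeated, so uniform exponential stability gives $r_n(\bxi)\le\lambda^n$ for all $n$. Conversely, by \cite[Theorem~1.1]{DHH}, a finite-state chain is uniformly exponentially stable if $r_n(\bxi)\le\gamma<1$ for all large $n$. Let us call $R\subseteq\NN$ a \textit{test set} for a class of chains if every chain in the class which satisfies
\begin{equation}\label{eq-test}
\sup_{n\in R}r_n(\bxi)<1
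\end{equation}
is uniformly exponentially stable. In this language, cofinite sets are test sets for finite-state chains. We ask \textit{how many more lengths may be left out}.

For unconstrained products the criterion goes back to Shih, Wu and Pang~\cite{SWP}. We shall use it in the following form, which is \cite[Theorem~2]{Bre}; see also \cite{GZ}. For every bounded set $\A$ with $\hat\rho(\A)>0$,
\begin{equation}\label{eq-limsup}
\limsup_{n\to\infty}\frac{r_n(\A)}{\hat\rho(\A)^n}=1.
\end{equation}
This is finer than the Berger--Wang formula $\limsup_n r_n(\A)^{1/n}=\hat\rho(\A)$ of \cite{BW}. Its quantitative refinements say how soon a good length appears. Bochi~\cite{Boc} proved that $\max_{n\le n(d)}r_n(\A)^{1/n}\ge c(d)\hat\rho(\A)$ for $\A\subset\RR^{d\times d}$, and Breuillard~\cite{Bre} obtained polynomial bounds for $n(d)$ and $1/c(d)$. For finite $\A$, Morris~\cite{Mor} proved that $\max_{j\le n}r_j(\A)^{1/j}$ approaches $\hat\rho(\A)$ faster than every power of $1/n$.

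Such estimates do not place a length with $r_n(\A)/\hat\rho(\A)^n$ close to $1$ in a prescribed sparse set. The obvious way to move a product into $R$ is to raise it to a power, but this raises its spectral radius to the same power. If $R$ contains a multiple of every positive integer, that argument deduces from \eqref{eq-test} only that each closed word has spectral radius less than $1$. This is not enough for uniform stability, by the counterexample of Bousch and Mairesse~\cite{BM} to the finiteness conjecture.

\subsection{Main statements}\label{sec1.2}
For finitely many states, divisibility nevertheless turns out to be the only obstruction.

\begin{thm}\label{thm1}
Let $d\ge2$ and $R\subseteq\NN$. The following statements are equivalent.
\begin{enumerate}
\item[$(1)$] $R$ is a test set for the chains in dimension $d$ with a thin state space.
\item[$(2)$] $R$ is a test set for the finite-state chains in dimension $d$.
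\item[$(3)$] $R$ is a test set for the independent chains in dimension $d$ with two states.
\item[$(4)$] $R$ contains a multiple of every positive integer.
\end{enumerate}
\end{thm}

In particular, the lengths inspected in the criterion of \cite{DHH} may grow as fast as one likes.

For general bounded state spaces the answer is different, and it depends on $d$. Given $k\ge0$, we say that $R$ is \textit{$k$-recurrent} if for all $q\in\NN$, $\alpha\in\RR^k$ and $\varepsilon>0$ there is $n\in R$ with
\begin{equation*}
q\mid n\quad\text{and}\quad |n\alpha|_{\TT}<\varepsilon.
\end{equation*}
Replacing $q$ by a multiple shows that $n$ can then be taken arbitrarily large. The case $k=0$ is condition $(4)$ above. The sets which are $k$-recurrent for all $k$ are the sets of Bohr recurrence; cf.~\cite{Kat}.

\begin{thm}\label{thm2}
Let $d\ge2$ and $R\subseteq\NN$. The following statements are equivalent.
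\begin{enumerate}
\item[$(1)$] $R$ is a test set for all chains in dimension $d$, that is, for all those with a bounded countable state space which satisfy {\rm(H1)--(H3)}.
\item[$(2)$] $R$ is a test set for the independent chains in dimension $d$.
\item[$(3)$] $R$ is $(\lfloor d/2\rfloor-1)$-recurrent.
\end{enumerate}
\end{thm}

So the sets of Bohr recurrence are exactly those that work in every dimension. The family of test sets shrinks strictly each time $d$ passes from an odd value to an even one, as part (c) of the following corollary shows.

\begin{cor}\label{cor3}
For the class of all chains in dimension $d\ge2$, the following hold.
\begin{enumerate}
\item[{\rm(a)}] The squares form a test set.
\item[{\rm(b)}] The factorials form a test set if and only if $d\le3$.
\item[{\rm(c)}] Let $k\ge0$, and let $\beta\in\RR^{k+1}$ be such that $1,\beta_1,\dotsc,\beta_{k+1}$ are linearly independent over $\mathbb{Q}$. Then $\{n\in\NN\colon|n\beta|_{\TT}\ge1/4\}$ is a test set if and only if $d\le2k+3$.
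\end{enumerate}
\end{cor}

\subsection{Outline}\label{sec1.3}
After a normalization, the sets $\A^n$ accumulate on a compact group. A quotient $Q$ of this group records the arithmetic conditions on $n$ under which $r_n(\A)$ is guaranteed to be near $1$, and our task is to bound the dimension of $Q$.

When $\A$ is finite, any $n$ consecutive letters of a suitable extremal sequence determine a point of $Q$ with exponential accuracy. Two adjacent blocks of length $n$ share only $o(n)$ information, and this forces $\dim Q=0$. In general, we cover $Q$ by images of subsets of a $(d-1)$-sphere under maps that are H\"older with exponent $2$, which gives $\dim Q<(d-1)/2$. This second argument is modelled on the theory of the Mather quotient in Lagrangian dynamics: see Mather~\cite{Mat93} for the quadratic estimate, Fathi, Figalli and Rifford~\cite{FFR} for its use in dimension bounds, and \cite{Mat04} for examples. The additional difficulty for matrices is that limit products need not have rank one, and passing to an exterior power would spoil the dependence on $d$.

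Section~\ref{sec2} restates the sufficiency assertions for unconstrained products. Section~\ref{sec3} constructs $Q$, and Section~\ref{sec4} proves the two dimension bounds. Section~\ref{sec5} contains the examples which show that the bounds are sharp, and finishes the proofs. Section~\ref{sec6} closes with some remarks and a question.

\section{From Markovian chains to unconstrained products}\label{sec2}
We say that a set of $m\times m$ matrices has \textit{range type $d$} if there are finitely many subspaces of $\RR^m$, each of dimension at most $d$, such that the range of every member of the set lies in one of them. Every subset of $\RR^{d\times d}$ has range type $d$.

The next lemma uses Kozyakin's lift~\cite{Koz}, as does \cite{DHH}. We merge equal rows of $\mathbb{S}$ and keep track of the ranges.

\begin{lemma}\label{lem-lift}
For every chain $\bxi$ in dimension $d$ there is a bounded set $\A$ of range type $d$ such that $r_n(\A)=r_n(\bxi)$ for all $n$, and such that $\bxi$ is uniformly exponentially stable if $\hat\rho(\A)<1$. If $\bS$ is thin, so is $\A$.
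\end{lemma}

\begin{proof}
Number the distinct rows of $\mathbb{S}$ from $1$ to $L$. Let $a_i\in\RR^L$ be the coordinate vector which indicates the number given to row $i$. Let $b_j\in\{0,1\}^L$ list the $j$-th entries of the $L$ distinct rows. Then $s_{ij}=a_i^Tb_j$. Let $\A$ consist of the Kronecker products $A_i=(b_ia_i^T)\otimes S_i$, $i\in I$. Only finitely many vectors $a_i,b_i$ occur, and the range of $A_i$ lies in $b_i\otimes\RR^d$. Hence $\A$ is bounded, has range type $d$, and is thin if $\bS$ is. Moreover,
\begin{equation*}
A_{i_0}\dotsm A_{i_{n-1}}=s_{i_0i_1}\dotsm s_{i_{n-2}i_{n-1}}\,(b_{i_0}a_{i_{n-1}}^T)\otimes(S_{i_0}\dotsm S_{i_{n-1}}).
\end{equation*}
Since $\rho(b_{i_0}a_{i_{n-1}}^T)=s_{i_{n-1}i_0}$, we get $r_n(\A)=r_n(\bxi)$. For an admissible word of length $n\ge2$ we have $b_{i_1}\ne0$, and therefore
$\|S_{i_0}\dotsm S_{i_{n-1}}\|_2\le\|S_{i_0}\|_2\,\|A_{i_1}\dotsm A_{i_{n-1}}\|_2$.
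Almost surely the chain follows only admissible words, so the assertion on stability follows.
\end{proof}

We shall prove the following two strengthenings of \eqref{eq-limsup}.

\begin{thm}\label{thm-thin}
Let $\A$ be a bounded thin set of real square matrices with $\hat\rho(\A)>0$. If $R$ is $0$-recurrent, then
\begin{equation}\label{eq-main}
\limsup_{n\to\infty,\ n\in R}\frac{r_n(\A)}{\hat\rho(\A)^n}=1.
\end{equation}
\end{thm}

\begin{thm}\label{thm-bdd}
Let $\A$ be a bounded set of real square matrices, of range type $d\ge2$, with $\hat\rho(\A)>0$. If $R$ is $(\lfloor d/2\rfloor-1)$-recurrent, then \eqref{eq-main} holds.
\end{thm}

These give $(4)\Rightarrow(1)$ in Theorem~\ref{thm1} and $(3)\Rightarrow(1)$ in Theorem~\ref{thm2}. Indeed, if $\bxi$ is not uniformly exponentially stable, then the set $\A$ of Lemma~\ref{lem-lift} has $\hat\rho(\A)\ge1$, and \eqref{eq-main} rules out \eqref{eq-test}.

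Call $\A\subset\RR^{m\times m}$ \textit{normalized} if it is compact and, for the operator norm induced by some norm on $\RR^m$, we have $\max_{A\in\A^n}\|A\|=1$ for all $n$.

\begin{lemma}\label{lem-norm}
It suffices to prove Theorems~\ref{thm-thin} and \ref{thm-bdd} for normalized sets.
\end{lemma}

\begin{proof}
Taking the closure and rescaling, we may assume that $\A$ is compact and $\hat\rho(\A)=1$. We use two standard facts \cite{Jun,Wir}. The joint spectral radius of a block triangular set is the largest of those of its diagonal blocks. Also, a compact irreducible set with joint spectral radius $1$ lies in the unit ball of some operator norm, and so is normalized.

Thus there are invariant subspaces $V''\subset V'$ such that the set $\A'$ induced on $V'/V''$ is normalized. We have $r_n(\A')\le r_n(\A)\le1$. As a linear image of $\A$, the set $\A'$ is thin if $\A$ is. If the range of $A\in\A$ lies in $V$, then that of the induced map lies in the image of $V\cap V'$. So the range type is inherited too.
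\end{proof}

\section{The group of limit sets}\label{sec3}
In this section $\A\subset\RR^{m\times m}$ is normalized, with norm $\|\cdot\|$. The nonempty compact subsets of $\{A\colon\|A\|\le1\}$ form a compact space under the Hausdorff distance $d_{\mathrm H}$. The product $XY=\{AB\colon A\in X,\,B\in Y\}$ is jointly continuous on this space, because
\begin{equation*}
d_{\mathrm H}(XY,X'Y')\le d_{\mathrm H}(X,X')+d_{\mathrm H}(Y,Y').
\end{equation*}
Let $G$ be the set of subsequential limits of $(\A^n)_{n\ge1}$. Thus \textit{each element of $G$ is a compact set of matrices}. The first lemma is an instance of a classical fact about compact semigroups~\cite{Num}.

\begin{lemma}\label{lem-group}
$G$ is a compact abelian group. If $\one$ is its identity element and $\tau=\one\A$, then $\tau\in G$, the positive powers of $\tau$ are dense in $G$, and $d_{\mathrm H}(\A^n,\tau^n)\to0$.
\end{lemma}

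\begin{proof}
The closure of $\{\A^n\colon n\ge1\}$ is a compact commutative semigroup, and $G$ is a nonempty closed ideal in it. Let $g=\lim\A^{n_j}$ and $h=\lim\A^{m_j}$ belong to $G$. Passing to subsequences, we may assume that $m_j-n_j\to\infty$ and that $\A^{m_j-n_j}$ converges to some $x\in G$. Then $gx=h$. Hence $G$ is a group. Inversion is continuous since its graph is closed. Finally $\tau^n=\one\A^n$, so $\A^{n_j}\to g\in G$ implies $\tau^{n_j}\to g$. This gives the last two assertions.
\end{proof}

Suppose that $P\in\one$ is a nonzero idempotent matrix, with range $E$. In Section~\ref{sec4} we shall produce such a matrix in two different ways. Define
\begin{equation*}
D(g)=\max_{A\in g}\bigl|\det(PA|_E)\bigr|,\qquad \delta(g,h)=2-D(gh^{-1})-D(hg^{-1})\qquad(g,h\in G).
\end{equation*}

\begin{lemma}\label{lem-metric}
The function $\delta$ is a continuous translation-invariant pseudometric on $G$, and
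\begin{equation}\label{eq-rho}
\max_{A\in g}\rho(A)\ge D(g)\ge1-\delta(g,\one)\qquad\forall g\in G.
\end{equation}
\end{lemma}

\begin{proof}
Each map $PA|_E\colon E\to E$ has norm at most $1$. So $0\le D\le1$, and taking $A=P$ shows that $D(\one)=1$. Clearly $D$ is continuous. If $A\in g$ and $B\in h$, then $APB\in gh$ and $P(APB)|_E=(PA|_E)(PB|_E)$. Hence $D(gh)\ge D(g)D(h)$, and so
\begin{equation*}
1-D(gh)\le(1-D(g))+(1-D(h)).
\end{equation*}
This gives the triangle inequality. If $A\in g$, then $PA\in g$ and $\rho(PA)\ge|\det(PA|_E)|$, because no eigenvalue of $PA|_E$ exceeds $1$ in modulus. This proves \eqref{eq-rho}.
\end{proof}

The set $G_0=\{g\colon\delta(g,\one)=0\}$ is a closed subgroup. Put
\begin{equation*}
Q=G/G_0.
\end{equation*}
On the compact group $Q$, $\delta$ induces a continuous metric, which therefore defines the topology. We write $\dim$ for topological dimension. Recall Pontryagin's theorem that the dimension of a compact abelian group equals the torsion-free rank of its character group \cite[Theorem~24.28]{HR}.

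\begin{lemma}\label{lem-rec}
If $\dim Q\le k$ and $R$ is $k$-recurrent, then \eqref{eq-main} holds.
\end{lemma}

\begin{proof}
Let $\eta>0$. Since characters separate the points of $Q$, there are finitely many characters such that $\delta(g,\one)<\eta$ whenever all of them are close enough to $1$ at $gG_0$. They generate a group isomorphic to $\ZZ^l\times F$, with $l\le k$ and $F$ finite. Let $\chi_1,\dotsc,\chi_l$ be a basis of the free factor, and write $\chi_j(\tau G_0)=\exp(2\pi\mathrm{i}\alpha_j)$. If $n$ is divisible by $|F|$ and $|n\alpha|_{\TT}$ is small enough, then $\delta(\tau^n,\one)<\eta$. There are arbitrarily large $n\in R$ of this kind, and for them $\max_{A\in\tau^n}\rho(A)>1-\eta$ by \eqref{eq-rho}. Since $\rho$ is uniformly continuous on the unit ball, Lemma~\ref{lem-group} gives $r_n(\A)-\max_{A\in\tau^n}\rho(A)\to0$. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

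\section{Stability from recurrent sets of lengths}\label{sec4}
We now prove Theorems~\ref{thm-thin} and \ref{thm-bdd}. By Lemma~\ref{lem-norm}, we may assume that $\A\subset\RR^{m\times m}$ is normalized.

\subsection{Finite and thin state spaces}\label{sec4.1}
Let $\A$ be thin. For a sequence $(A_i)\in\A^{\ZZ}$ and $i<j$, write $A_{i,j}=A_{j-1}\dotsm A_i$. We first pass to an exterior power in which long extremal products are exponentially close to rank one. The dichotomy used for this is due to Morris \cite[Theorem~2.2 and Proposition~3.7]{Mor}; we include the short argument.

\begin{lemma}\label{lem-wedge}
In proving Theorem~\ref{thm-thin}, we may assume that there are a nonempty compact shift-invariant set $X\subseteq\A^{\ZZ}$ and constants $C>0$, $0<\theta<1$ with the following property. For all $(A_i)\in X$ and $i<j$ we have $\|A_{i,j}\|=1$ and
\begin{equation}\label{eq-minor}
\bigl|\varphi(A_{i,j}x)\,\psi(A_{i,j}y)-\varphi(A_{i,j}y)\,\psi(A_{i,j}x)\bigr|\le C\theta^{j-i}
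\end{equation}
for all vectors $x,y$ and linear functionals $\varphi,\psi$ of norm at most $1$.
\end{lemma}

\begin{proof}
If a product of members of $\A$ has norm $1$, then so has each block of consecutive factors. By compactness, the sequences with $\|A_{i,j}\|=1$ for all $i<j$ therefore form a nonempty compact invariant set. Let $X$ be a minimal subset of it.

Give $\wedge^l\RR^m$ the norm whose unit ball is the convex hull of the vectors $v_1\wedge\dots\wedge v_l$ with $\|v_i\|\le1$. Then $\|\wedge^lA\|\le1$ for $A\in\A$. For each $l$ there are two possibilities. Either $\|\wedge^lA_{0,n}\|=1$ throughout $X$ for every $n$, or for some $n$ this norm is bounded by a constant less than $1$ on a nonempty open subset of $X$. In the second case all orbits visit that subset with uniformly bounded gaps, so $\|\wedge^lA_{i,j}\|$ decays exponentially in $j-i$, uniformly on $X$.

The first case holds for $l=1$. Let $p\le m$ be the largest $l$ for which it holds. In terms of singular values one checks that
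\begin{equation*}
\|\wedge^2(\wedge^pA)\|_2=\|\wedge^{p-1}A\|_2\,\|\wedge^{p+1}A\|_2,
\end{equation*}
where $\wedge^0A=1$ and both sides vanish if $p=m$. So $\wedge^2(\wedge^pA_{i,j})$ decays exponentially, which is \eqref{eq-minor} for the matrices $\wedge^pA_i$. The set $\wedge^p\A$ is normalized and thin, and $r_n(\wedge^p\A)\le r_n(\A)^p\le r_n(\A)$. We may therefore replace $\A$ by $\wedge^p\A$, and $X$ by its image.
\end{proof}

Let $G$ and $\tau$ be associated with this new set $\A$. Consider all sequences $z=(A_i,w_i,f_i,g_i)_{i\in\ZZ}$, where $(A_i)\in X$, the $w_i$ are vectors, the $f_i$ are linear functionals, $g_i\in G$, and
\begin{equation*}
\|w_i\|=\|f_i\|=f_i(w_i)=1,\qquad w_{i+1}=A_iw_i,\qquad f_i=f_{i+1}A_i,\qquad g_{i+1}=\tau g_i.
\end{equation*}
They form a compact shift-invariant set. To see that it is nonempty, fix $(A_i)\in X$, choose $w_{-n}$ and $f_n$ of norm $1$ with $f_n(A_{-n,n}w_{-n})=1$, propagate them across $[-n,n]$, and take a diagonal limit as $n\to\infty$; put $g_i=\tau^i$. Let $Z$ be a minimal subset of this set. We write $w\otimes f$ for the map $x\mapsto f(x)w$, and mark the coordinates of $z'\in Z$ by primes.

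\begin{lemma}\label{lem-phase}
There is a nonzero idempotent $P\in\one$ whose pseudometric $\delta$ satisfies
\begin{equation}\label{eq-phase}
\delta(g_0,g_0')\le2C\theta^n+4\|A_{i,i+n}-A'_{i,i+n}\|
\end{equation}
for all $z,z'\in Z$, $i\in\ZZ$ and $n\ge1$.
\end{lemma}

\begin{proof}
Taking $\varphi=f_n$ and $x=w_0$ in \eqref{eq-minor} gives $\|A_{0,n}-w_n\otimes f_0\|\le C\theta^n$. Given $z,z'\in Z$, minimality provides $n_j\to\infty$ such that the $n_j$-th shift of $z$ tends to $z'$. Then $A_{0,n_j}\to w_0'\otimes f_0$ and $\tau^{n_j}=g_{n_j}g_0^{-1}\to g_0'g_0^{-1}$. Since $A_{0,n_j}\in\A^{n_j}$, Lemma~\ref{lem-group} yields
\begin{equation}\label{eq-member}
w_0'\otimes f_0\in g_0'g_0^{-1}.
\end{equation}
Fix $z^*\in Z$. By \eqref{eq-member}, the idempotent $P=w_0^*\otimes f_0^*$ belongs to $\one$, and
\begin{equation*}
f_0'(w_0)P=(w_0^*\otimes f_0')(w_0\otimes f_0^*)\in g_0(g_0')^{-1}.
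\end{equation*}
Hence $D(g_0(g_0')^{-1})\ge|f_0'(w_0)|$. The same holds with $z$ and $z'$ exchanged. Both pairings have modulus at most $1$, so
\begin{equation}\label{eq-cross}
\delta(g_0,g_0')\le2-|f_0'(w_0)|-|f_0(w_0')|\le2\bigl(1-f_0'(w_0)f_0(w_0')\bigr).
\end{equation}

Put $\eta=\|A_{0,n}-A'_{0,n}\|$ and apply \eqref{eq-minor} to $A_{0,n}$ with $\varphi=f_n$, $\psi=f_n'$, $x=w_0$ and $y=w_0'$. We have $f_n(A_{0,n}w_0)=1$ and $f_n(A_{0,n}w_0')=f_0(w_0')$. The numbers $f_n'(A_{0,n}w_0')$ and $f_n'(A_{0,n}w_0)$ are within $\eta$ of $1$ and of $f_0'(w_0)$, respectively. Thus
\begin{equation*}
1-f_0'(w_0)f_0(w_0')\le C\theta^n+2\eta.
\end{equation*}
Together with \eqref{eq-cross}, this is \eqref{eq-phase} for $i=0$. The general case follows by shifting, because $\delta(g_i,g_i')=\delta(g_0,g_0')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-thin}]
Form $Q$ with the idempotent of Lemma~\ref{lem-phase}. By Lemma~\ref{lem-rec}, it is enough to show that $\dim Q=0$, that is, that the compact space $Q$ is totally disconnected.

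Suppose instead that some connected subset of $Q$ contains two points at distance $a>0$. The distance from one of them takes every value in $[0,a]$. So for each $t>0$ there are at least $a/(3t)$ disjoint closed balls of radius $t$, and by translation invariance
\begin{equation}\label{eq-ball}
\text{every closed ball of radius $t$ in $Q$ has Haar measure at most }3t/a.
\end{equation}
Let $\nu$ be a shift-invariant probability measure on $Z$. The law of $g_0$ under $\nu$ is invariant under multiplication by $\tau$, whose powers are dense. Hence $g_0G_0$ is distributed according to the Haar probability measure of $Q$.

For small $\varepsilon>0$, let $J$ be the largest integer with $2^J\varepsilon\le\theta^{2^J}$. Then
\begin{equation}\label{eq-J}
J=\log_2\log(1/\varepsilon)+O(1).
\end{equation}
Partition $\A$ into at most $N(\A,\varepsilon)$ Borel cells of diameter at most $\varepsilon$, and let $x_i$ be the cell containing $A_i$. Under $\nu$ the process $(x_i)$ is stationary. Denote the Shannon entropy of $(x_0,\dotsc,x_{n-1})$ by $H_n$.

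Fix $n\le2^J$. If $z$ and $z'$ have the same cells at $n$ consecutive positions, then the corresponding products differ by at most $n\varepsilon\le\theta^n$. By \eqref{eq-phase}, we then have $\delta(g_0,g_0')\le t_n$, where $t_n=(2C+4)\theta^n$. Put
\begin{equation*}
U=(x_{-n},\dotsc,x_{-1}),\qquad V=(x_0,\dotsc,x_{n-1}),
\end{equation*}
and let $\Gamma$ be the set of values which the pair $(U,V)$ takes with positive probability. Fix $z\in Z$ and let $u=U(z)$. If $z''\in Z$ satisfies $(u,V(z''))\in\Gamma$, then there is $z'\in Z$ with $U(z')=U(z)$ and $V(z')=V(z'')$, so that $\delta(g_0,g_0'')\le2t_n$. By \eqref{eq-ball}, the set of such $z''$ has measure at most $6t_n/a$. Averaging over $u$, we obtain
\begin{equation*}
\sum_{(u,v)\in\Gamma}\nu(U=u)\,\nu(V=v)\le\frac{6t_n}{a}.
\end{equation*}
Stationarity and Jensen's inequality now give
\begin{equation*}
H_{2n}-2H_n=\sum_{(u,v)\in\Gamma}\nu(U=u,V=v)\log\frac{\nu(U=u)\,\nu(V=v)}{\nu(U=u,V=v)}\le\log\frac{6t_n}{a}.
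\end{equation*}
Therefore, with a constant $C'\ge0$ independent of $n$ and $\varepsilon$,
\begin{equation*}
\frac{H_n}{n}-\frac{H_{2n}}{2n}\ge\frac12\log\frac1\theta-\frac{C'}{2n}\qquad(1\le n\le2^J).
\end{equation*}
Summing over $n=1,2,4,\dotsc,2^J$, we find
\begin{equation*}
\log N(\A,\varepsilon)\ge H_1\ge\frac{J+1}{2}\log\frac1\theta-C'
\end{equation*}
for all small $\varepsilon$. In view of \eqref{eq-J}, this contradicts the thinness of $\A$. Theorem~\ref{thm-thin} is proved.
\end{proof}

\subsection{General bounded state spaces}\label{sec4.2}
Now let $\A$ be normalized and of range type $d\ge2$, with subspaces $V_1,\dotsc,V_L$. The union $\mathcal{S}=\bigcup_{g\in G}g$ is a compact semigroup of matrices; it is the limit semigroup of \cite{Wir}. Each of its members is a limit of products, and so has its range in one of the $V_t$.

This time we choose an idempotent of least rank.

\begin{lemma}\label{lem-min}
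There is a nonzero idempotent $P\in\one$, with range $E$, such that every member $M$ of the compact semigroup $\mathcal{T}=\{PA|_E\colon A\in\mathcal{S}\}$ satisfies $\rho(M)<1$ or $|\det M|=1$.
\end{lemma}

\begin{proof}
Suppose that $B\in g$ has exactly $j$ eigenvalues of modulus $1$, counted with multiplicity. As in Lemma~\ref{lem-group}, the subsequential limits of $(B^n,g^n)$ form a group. Its identity element has the form $(P',\one)$, where $P'\in\one$ is idempotent. Being a limit of high powers of $B$, the matrix $P'$ has exactly $j$ nonzero eigenvalues. So its rank is $j$.

By \eqref{eq-limsup} and compactness, some member of $\mathcal{S}$ has spectral radius $1$. Hence $\one$ contains nonzero idempotents. Let $P$ be one of least rank. If $M=PA|_E$ has spectral radius $1$, then $PAP\in\mathcal{S}$ has some eigenvalue of modulus $1$. By the first paragraph and the choice of $P$, it has at least $\dim E$ of them. Since $PAP$ and $M$ have the same nonzero eigenvalues, $|\det M|=1$.
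\end{proof}

Define $D$, $\delta$ and $Q$ with this $P$, and put $\ell(M)=1-|\det M|\in[0,1]$ for $M\in\mathcal{T}$. The next lemma says that, in a suitable norm, a loss of volume is felt in proportion by every single vector. This is what allows us to avoid exterior powers.

\begin{lemma}\label{lem-diss}
There are a norm $|\cdot|$ on $E$ and a constant $c>0$ such that
\begin{equation*}
|Mv|\le(1-c\,\ell(M))\,|v|\qquad\forall M\in\mathcal{T},\ v\in E.
\end{equation*}
\end{lemma}

\begin{proof}
The set $\mathcal{T}_0=\{M\in\mathcal{T}\colon|\det M|\le1/2\}$ is compact and closed under multiplication. If it is nonempty, then $\max_{\mathcal{T}_0}\rho<1$ by Lemma~\ref{lem-min}, and so $\hat\rho(\mathcal{T}_0)<1$ by \eqref{eq-limsup}. In either case there are $C_0\ge1$ and $a>0$ such that every product of $j\ge0$ members of $\mathcal{T}_0$ has norm at most $C_0e^{-2aj}$.

Let $M_1,\dotsc,M_n\in\mathcal{T}$. Reading from the left, cut this list into blocks, closing a block as soon as the sum of $\ell$ over it reaches $1$. Each completed block has sum in $[1,2)$, and the remainder has sum less than $1$. If there are $j$ completed blocks, then $\sum_i\ell(M_i)\le2j+1$. The product over a completed block has determinant of modulus at most $e^{-1}$, so it belongs to $\mathcal{T}_0$. The product over the remainder has norm at most $1$. Hence
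\begin{equation*}
\|M_1\dotsm M_n\|\le C_0e^{-2aj}\le C_0e^a\exp\Bigl(-a\sum_{i=1}^n\ell(M_i)\Bigr).
\end{equation*}
It follows that
\begin{equation*}
|v|=\sup\Bigl\{\exp\Bigl(a\sum_{i=1}^n\ell(M_i)\Bigr)\|M_1\dotsm M_nv\|\colon n\ge0,\ M_1,\dotsc,M_n\in\mathcal{T}\Bigr\}
\end{equation*}
is a norm on $E$, and by its definition $|Mv|\le e^{-a\ell(M)}|v|$. By convexity, $e^{-at}\le1-ct$ on $[0,1]$ with $c=1-e^{-a}$.
\end{proof}

\begin{lemma}\label{lem-quad}
There are a partition $G=G_1\cup\dots\cup G_L$, Euclidean unit vectors $u_g\in V_t$ for $g\in G_t$, and a constant $C_1$ such that
\begin{equation*}
\delta(g,h)\le C_1\|u_g-u_h\|_2^2\qquad\forall g,h\in G_t,\ 1\le t\le L.
\end{equation*}
\end{lemma}

\begin{proof}
Using the norm of Lemma~\ref{lem-diss}, choose a unit vector $v\in E$ and a functional $\varphi$ on $E$ of norm $1$ with $\varphi(v)=1$. For each $g\in G$ we have $P\in\one=g^{-1}g$, so $P=B_gA_g$ for some $A_g\in g$ and $B_g\in g^{-1}$. Define $w_g,f_g\in\RR^m$ by
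\begin{equation*}
w_g=A_gv,\qquad \langle f_g,x\rangle=\varphi(PB_gx)\quad(x\in\RR^m).
\end{equation*}
These vectors are bounded uniformly in $g$, and $\langle f_g,w_g\rangle=1$. Since $B_hA_g\in gh^{-1}$, Lemma~\ref{lem-diss} applied to $M=PB_hA_g|_E$ gives
\begin{equation*}
\langle f_h,w_g\rangle=\varphi(Mv)\le1-c\bigl(1-D(gh^{-1})\bigr).
\end{equation*}
Adding the inequality with $g$ and $h$ exchanged, we get
\begin{equation}\label{eq-mono}
2-\langle f_h,w_g\rangle-\langle f_g,w_h\rangle\ge c\,\delta(g,h).
\end{equation}

Assign $g$ to $G_t$, where $t$ is the least index with $w_g\in V_t$, and replace $f_g$ by its orthogonal projection onto $V_t$. This does not change $\langle f_g,w_h\rangle$ for $g,h\in G_t$. We now use Minty's device~\cite{Min} of parametrizing a monotone relation by the sum of its two components. Put
\begin{equation*}
\sigma_g=\|w_g+f_g\|_2^{-1},\qquad u_g=\sigma_g(w_g+f_g).
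\end{equation*}
This makes sense because $\|w_g+f_g\|_2^2\ge4\langle f_g,w_g\rangle=4$, and $\sigma=\inf_g\sigma_g$ is positive by boundedness. For $g,h\in G_t$, the inequality $\|x+y\|_2^2\ge4\langle x,y\rangle$ and \eqref{eq-mono} give
\begin{equation*}\begin{split}
\tfrac14\|u_g-u_h\|_2^2&\ge\langle\sigma_gf_g-\sigma_hf_h,\ \sigma_gw_g-\sigma_hw_h\rangle\\
&=(\sigma_g-\sigma_h)^2+\sigma_g\sigma_h\bigl(2-\langle f_h,w_g\rangle-\langle f_g,w_h\rangle\bigr)\\
&\ge c\sigma^2\delta(g,h).
\end{split}\end{equation*}
So we may take $C_1=1/(4c\sigma^2)$.
\end{proof}

We need two known results on Hausdorff measures $\mathcal{H}^s$.

\begin{lemma}[Ferry; see {\cite[Lemma~A.1]{FFR}}]\label{lem-ferry}
Let $F\subseteq\RR^l$ with $l\ge1$, and let $\Psi$ map $F$ into a metric space. Suppose that for some constants $K$ and $p>1$ we have $\operatorname{dist}(\Psi(x),\Psi(y))\le K\|x-y\|_2^p$ for all $x,y\in F$. Then $\mathcal{H}^{l/p}(\Psi(F))=0$.
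\end{lemma}

\begin{lemma}[Szpilrajn; see {\cite[Chapter~VII]{HW}}]\label{lem-szp}
Let $k\ge0$ be an integer. A separable metric space of $\mathcal{H}^{k+1}$-measure zero has topological dimension at most $k$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-bdd}]
By Lemma~\ref{lem-quad}, for each $t$ the rule $u_g\mapsto gG_0$, $g\in G_t$, is a well-defined map from a subset of the unit sphere of $V_t$ to $Q$, and it is H\"older with exponent $2$. The images of these $L$ maps cover $Q$. Each sphere is a finite union of bi-Lipschitz images of subsets of $\RR^{d-1}$. So Lemma~\ref{lem-ferry} gives $\mathcal{H}^{(d-1)/2}(Q)=0$. Since $\lfloor d/2\rfloor\ge(d-1)/2$, we also have $\mathcal{H}^{\lfloor d/2\rfloor}(Q)=0$, and Lemma~\ref{lem-szp} yields
\begin{equation*}
\dim Q\le\lfloor d/2\rfloor-1.
\end{equation*}
Theorem~\ref{thm-bdd} now follows from Lemma~\ref{lem-rec}.
\end{proof}

\section{Chains which pass the test without being uniformly stable}\label{sec5}
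It remains to show that none of the conditions imposed on $R$ can be dropped.

\subsection{Divisibility}
That products of maximal growth can have arbitrarily large period is well known~\cite{LW}. The following pair has the uniform gap which we need.

\begin{lemma}\label{lem-two}
For all $d\ge2$ and $q\ge2$ there is an independent chain $\bxi$ in dimension $d$ with two states such that $r_q(\bxi)=1$ and $\sup_{q\nmid n}r_n(\bxi)<1$.
\end{lemma}

\begin{proof}
After padding with zeros it is enough to treat $d=2$. Choose $\lambda$ with $\frac{q-2}{q-1}<\lambda<\frac{q-1}{q}$. The sequence $(j\lambda^j)_{j\ge0}$ tends to $0$ and attains its maximum only at $j=q-1$. Let $\kappa$ be the reciprocal of this maximum, and put
\begin{equation*}
S_1=\lambda\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad S_2=\kappa\begin{pmatrix}0&0\\1&0\end{pmatrix}.
\end{equation*}
A power of $S_1$ has spectral radius at most $\lambda$. Every other product is a cyclic rearrangement of some $S_2S_1^{j_1}\dotsm S_2S_1^{j_l}$ with $j_i\ge0$, and its spectral radius is $\prod_i\kappa j_i\lambda^{j_i}$. So $r_q(\bxi)=1$. If the length is not divisible by $q$, then some $j_i$ differs from $q-1$, and the spectral radius is at most $\max_{j\ne q-1}\kappa j\lambda^j<1$.
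\end{proof}

\subsection{Torus rotations}
Let $k,q\ge1$ and $d\ge2k+2$. On the group $T=(\RR^k/\ZZ^k)\times(\ZZ/q\ZZ)$, define a length by $|(\vartheta,j)|_T=|\vartheta|_{\TT}$ if $j=0$, and $|(\vartheta,j)|_T=1$ otherwise. It satisfies the triangle inequality. We spread $T$ over a Cantor set in the sphere, in the spirit of Whitney's counterexample~\cite{Whi} on critical values.

\begin{lemma}\label{lem-cantor}
There are a compact set $X\subset\RR^d$ of Euclidean unit vectors with positive entries, a surjection $\pi\colon X\to T$ and a constant $K$ such that
\begin{equation*}
|\pi(x)-\pi(y)|_T\le K\|x-y\|_2^2\qquad\forall x,y\in X.
\end{equation*}
\end{lemma}

\begin{proof}
Put $b=2^{2k+1}$ and $\Delta=\{0,2,4,\dotsc,b-2\}^{2k+1}$. Since $|\Delta|=(b/2)^{2k+1}=b^{2k}$, there is a bijection $\psi\colon\Delta\to\{0,1,\dotsc,b^2-1\}^k$. Let $F\subset\RR^{2k+1}$ be the compact set of sums $\sum_{j\ge1}a_jb^{-j}$ with $a_j\in\Delta$, and define
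\begin{equation*}
\pi_0\Bigl(\sum_{j\ge1}a_jb^{-j}\Bigr)=\sum_{j\ge1}\psi(a_j)b^{-2j}\pmod{\ZZ^k}.
\end{equation*}
Suppose that two digit sequences first differ at place $j$. The corresponding points of $F$ differ in some coordinate by at least $b^{-j}\bigl(2-\frac{b-2}{b-1}\bigr)>b^{-j}$, while the right-hand sides differ in each coordinate by at most $b^{-2(j-1)}$. Thus $\pi_0$ is well defined and $|\pi_0(x)-\pi_0(y)|_{\TT}\le b^2\|x-y\|_2^2$. It is onto $\RR^k/\ZZ^k$, since all expansions in base $b^2$ occur.

Regard $\RR^{2k+1}$ as a subspace of $\RR^{d-1}$, and place $q$ translates of $F$ in the open positive orthant of $\RR^{d-1}$ at mutual distance at least $1$. Map the $j$-th translate onto $(\RR^k/\ZZ^k)\times\{j\}$ by means of $\pi_0$. Finally, transport their union to the unit sphere by $x\mapsto(1,x)/\|(1,x)\|_2$, which is bi-Lipschitz on bounded sets.
\end{proof}

\begin{thm}\label{thm-ex}
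Let $k,q\ge1$, $d\ge2k+2$ and $\alpha\in\RR^k$. There is an independent chain $\bxi$ in dimension $d$, whose states are positive matrices of rank one, which is not uniformly exponentially stable and satisfies
\begin{equation*}
r_n(\bxi)\le\exp\bigl(-c\,|(n\alpha,n)|_T\bigr)\qquad\forall n\ge1
\end{equation*}
for some $c>0$.
\end{thm}

\begin{proof}
With $X$, $\pi$ and $K$ as in Lemma~\ref{lem-cantor}, put
\begin{equation*}
\A=\{xy^T\colon x,y\in X,\ \pi(y)=\pi(x)+(\alpha,1)\}.
\end{equation*}
Since $\pi$ is onto, there is a sequence $x_1,x_2,\dotsc$ in $X$ with $x_ix_{i+1}^T\in\A$ for all $i$. The product of the first $n$ of these matrices is $x_1x_{n+1}^T$, which has norm $1$.

Now take any $n$ members $x_iy_i^T$ of $\A$, and put $x_{n+1}=x_1$. Then
\begin{equation*}
(n\alpha,n)=\sum_{i=1}^n\bigl(\pi(y_i)-\pi(x_i)\bigr)=\sum_{i=1}^n\bigl(\pi(y_i)-\pi(x_{i+1})\bigr),
\end{equation*}
and so $|(n\alpha,n)|_T\le K\sum_i\|y_i-x_{i+1}\|_2^2$. All inner products between points of $X$ are positive. Hence
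\begin{equation*}
\rho(x_1y_1^T\dotsm x_ny_n^T)=\prod_{i=1}^n\langle y_i,x_{i+1}\rangle=\prod_{i=1}^n\Bigl(1-\tfrac12\|y_i-x_{i+1}\|_2^2\Bigr)\le\exp\Bigl(-\frac{|(n\alpha,n)|_T}{2K}\Bigr).
\end{equation*}
Let $\bS$ be a countable dense subset of $\A$, and let $\bxi$ be an independent chain on $\bS$. The required bound holds with $c=1/(2K)$. By density, $\mathbb{P}(\|\xi_0\dotsm\xi_{n-1}\|_2>1/2)>0$ for every $n$, so $\bxi$ is not uniformly exponentially stable.
\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The implications $(1)\Rightarrow(2)\Rightarrow(3)$ are trivial, and $(4)\Rightarrow(1)$ was deduced from Theorem~\ref{thm-thin} in Section~\ref{sec2}. If $(4)$ fails, then $R$ contains no multiple of some $q\ge2$. The chain of Lemma~\ref{lem-two} then satisfies \eqref{eq-test}, but it is not uniformly exponentially stable because $r_q(\bxi)=1$. So $(3)$ fails.
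\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The implication $(1)\Rightarrow(2)$ is trivial, and $(3)\Rightarrow(1)$ was deduced from Theorem~\ref{thm-bdd} in Section~\ref{sec2}. Put $k=\lfloor d/2\rfloor-1$, so that $d\ge2k+2$, and suppose that $R$ is not $k$-recurrent. If $k=0$, then $(2)$ fails by Theorem~\ref{thm1}. If $k\ge1$, there are $q$, $\alpha\in\RR^k$ and $0<\varepsilon<1$ with $|(n\alpha,n)|_T\ge\varepsilon$ for all $n\in R$. The chain of Theorem~\ref{thm-ex} then satisfies $\sup_{n\in R}r_n(\bxi)\le e^{-c\varepsilon}$, so $(2)$ fails again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
By Theorem~\ref{thm2}, only some standard facts on recurrence have to be checked.

(a) Let $q$ and $\alpha\in\RR^k$ be given. Choose $\beta\in\RR^l$, with $1,\beta_1,\dotsc,\beta_l$ linearly independent over $\mathbb{Q}$, such that each $\alpha_i$ is a rational number plus an integer combination of the $\beta_j$. Let $M$ be a common multiple of $q$ and the denominators of these rational numbers. By Weyl's equidistribution theorem, $(Mj)^2\beta$ comes arbitrarily close to $\ZZ^l$ as $j$ runs through $\NN$. So the squares are $k$-recurrent for every $k$.

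(b) The factorials are $0$-recurrent. For $\alpha=\sum_{j\ge2}\lfloor j/2\rfloor/j!$ we have
\begin{equation*}
n!\,\alpha\equiv\frac{\lfloor(n+1)/2\rfloor}{n+1}+O(1/n)\pmod1,
\end{equation*}
so $|n!\,\alpha|_{\TT}\to1/2$. Hence they are not $1$-recurrent.

(c) The given set $R$ is clearly not $(k+1)$-recurrent. Let $q$ and $\alpha\in\RR^k$ be given, and let $\Lambda$ be the closure of $\{(n\beta,n\alpha)\colon n\in q\NN\}$ in $(\RR^{k+1}/\ZZ^{k+1})\times(\RR^k/\ZZ^k)$. It is a closed subgroup, and by Kronecker's theorem it projects onto the first factor. So the kernel of its projection to the second factor has positive dimension, and contains an element $(t,0)$ of order two. Then $|t|_{\TT}=1/2$. Any $n\in q\NN$ with $(n\beta,n\alpha)$ close to $(t,0)$ belongs to $R$ and has $|n\alpha|_{\TT}$ small. Thus $R$ is $k$-recurrent. Finally, $\lfloor d/2\rfloor-1\le k$ means $d\le2k+3$.
\end{proof}

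\section{Concluding remarks}\label{sec6}
For chains with a bounded countable state space which satisfy (H1)--(H3), we have found the exact extent to which the set of lengths in the closed-path criterion of \cite{DHH} can be reduced.
\begin{itemize}
\item For finite or thin state spaces, one must inspect a multiple of each positive integer, and this is enough in every dimension.
\item For general state spaces in dimension $d$, the inspected lengths must in addition bring any $\lfloor d/2\rfloor-1$ frequencies close to $0$, and again this is enough.
\end{itemize}
In both cases independent chains are already the worst ones. Although the lift enlarges the matrices, the Markovian constraint costs no extra frequency.

Every infinite set of factorials is $0$-recurrent. So Theorems~\ref{thm-thin} and \ref{thm-bdd} turn the upper limit in \eqref{eq-limsup} into a limit along a fixed sequence:
\begin{equation*}
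\lim_{n\to\infty}\frac{r_{n!}(\A)}{\hat\rho(\A)^{n!}}=1
\end{equation*}
for every bounded $\A\subset\RR^{d\times d}$ with $\hat\rho(\A)>0$, provided that $\A$ is thin or $d\le3$. By Theorem~\ref{thm-ex}, this can fail when $d=4$.

Theorem~\ref{thm-thin} is also a lower bound on the size of any counterexample: it must satisfy $N(\A,\varepsilon)\ge(\log(1/\varepsilon))^{c}$ for some $c>0$ and all small $\varepsilon$. The sets in Theorem~\ref{thm-ex} are much larger, and we do not know whether this lower bound is sharp.

\begin{que}
Is there a bounded set $\A$ of real matrices, with $\hat\rho(\A)=1$ and with $N(\A,\varepsilon)$ bounded by a power of $\log(1/\varepsilon)$ for small $\varepsilon$, such that $\sup_nr_{n!}(\A)<1$?
\end{que}

\end{document}
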